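\documentclass[aps,prx,reprint,amsmath,amssymb]{revtex4-1}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\past}[2]{\overleftarrow{#1}_{\!#2}}
\newcommand{\fut}[2]{\overrightarrow{#1}_{\!#2}}
\newcommand{\blk}{\overrightarrow{Z}^{L}_{\!t+1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{counter}{Counterexample}

\begin{document}

\title{Causal states as predictive laws: A short proof that information and causal closure coincide for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A macroscopic level of a stochastic process can be self-contained in more than one sense. Rosas \emph{et al.}\ showed that two of these, information closure and causal closure, coincide for all coarse-grainings of a stationary process with a discrete alphabet. Their argument rests on two minimality theorems for causal states. Here we give a proof that needs neither. Once each causal state is labelled by the law it assigns to the future, the tower property turns causal closure into an equality between two random laws, and this equality is information closure. Their third equivalent condition, an equality of mutual informations, is recovered whenever those are finite, a proviso that we show cannot be dropped. The same approach shows that causally closed spatial coarse-grainings are computationally closed. For countably many causal states, it also gives the link with strong lumpability without irreducibility or aperiodicity. Finally, a sixteen-state Markov chain shows that closed spatial coarse-grainings, though partially ordered, need not form a lattice in the order-theoretic sense.
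\end{abstract}

\maketitle

\section{Introduction}

Many systems with a large number of parts can be forecast from a few aggregate variables. A theory of emergence has to say when such a macroscopic description stands on its own. One answer is \emph{information closure}: the microscopic past adds nothing to what the macroscopic past says about the macroscopic future~\cite{bertschinger,barnett}. Another is \emph{causal closure}, introduced by Rosas, Geiger, Luppi, Seth, Polani, Gastpar and Mediano~\cite{rosas}: the predictive states of the macroscopic process are the same whether they are built from microscopic or from macroscopic histories.

The first notion concerns an amount of information, and the second the structure of a model. The central theorem of Ref.~\cite{rosas} (Theorem~1 there) says that they are nevertheless equivalent. Its proof first shows, by strict convexity of the Kullback--Leibler divergence, that the states built from microscopic histories are minimal among optimal predictors. It then combines this with the minimality theorem for $\epsilon$-machines~\cite{shalizi} to obtain a bijection between the two sets of states.

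Here we show that no bijection has to be constructed. If a state is labelled by the forecast it makes, as in Knight's prediction process~\cite{knight}, then the only possible bijection is the identity. This follows from one application of the tower property of conditional expectation, and the equivalence then takes a few lines. The proof covers all spatio-temporal coarse-grainings, and assumes neither a Markov property nor a bound on the number of states.

The same observation gives short proofs of the results that Ref.~\cite{rosas} builds on this equivalence: the computational closure of causally closed spatial coarse-grainings, and the relations between closure and lumpability. Our theorems carry the same numbers as theirs. At three points the original statements, read literally, claim more than is true. Section~\ref{sec:scope} lists these points, and we give a counterexample for each.

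Section~\ref{sec:prelim} recalls the objects involved, and Section~\ref{sec:overview} explains the argument informally. Section~\ref{sec:cases} examines the hierarchy of closed levels in an example, and Section~\ref{sec:discussion} compares our proofs with earlier work. Formal statements and complete proofs are in the Appendix, whose first three subsections contain everything needed for the main theorem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Three machines}

Consider a stationary microscopic process $\bm X$ and a coarse-graining $Z_t=g(\past{X}{t})$, where $\past{X}{t}$ is the history up to time $t$. Computational mechanics groups histories into \emph{causal states} according to the forecasts they lead to~\cite{crutchfield,shalizi}. With two levels at hand, there are three such groupings~\cite{rosas}:
\begin{itemize}
\item the $\epsilon$-machine of $\bm X$, with states $E_t$, forecasts the micro from the micro;
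\item the $\epsilon$-machine of $\bm Z$, with states $E'_t$, forecasts the macro from the macro;
\item the $\upsilon$-machine of $\bm Z$, with states $U_t$, forecasts the macro from the micro.
\end{itemize}
Causal closure asks that $U_t$ and $E'_t$ determine each other. \emph{Computational closure} asks that $E_t$ determine $E'_t$.

\subsection{From classes to laws}

The histories in a causal state share one forecast, and different states have different forecasts. Hence nothing is lost by using the forecast as the name of the state (Definition~\ref{def:machines}). As classes, $U_t$ and $E'_t$ are subsets of two different spaces of histories. As forecasts, both are probability laws for the future of $\bm Z$, so they can be averaged and compared directly.

\section{A direct approach to closure}
\label{sec:overview}

\subsection{Causal and information closure}

The forecast of a macroscopic observer is the forecast of a microscopic observer, averaged over what the former cannot see:
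\begin{equation*}
E'_t=\EE\big[\,U_t \mid \past{Z}{t}\,\big].
\end{equation*}
Under causal closure $U_t$ is already a function of the macroscopic past. The average then has no effect, and $U_t=E'_t$. Information closure says that the mean divergence between these two forecasts vanishes at every horizon, which again means $U_t=E'_t$. This is the argument behind Theorem~\ref{thm:main}.

\subsection{Computational closure and lumpability}

Suppose that the coarse-graining is spatial, i.e.\ $Z_t=f(X_t)$. Applying $f$ to each symbol turns a forecast of $\bm X$ into a forecast of $\bm Z$, so $U_t$ is an explicit function of $E_t$. Under causal closure, so is $E'_t$ (Theorem~\ref{thm:comp}).

Furthermore, $E'_{t+1}$ is obtained from $E'_t$ and $Z_{t+1}$ by Bayes' rule. Under causal closure, $E'_t$ gives the law of $Z_{t+1}$ even for the microscopic observer. Hence the probabilities of moving between macroscopic causal states depend on $E_t$ only through $E'_t$. For countably many states, this is the classical criterion for strong lumpability (Theorem~\ref{thm:lump}).

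\subsection{The scope of the results}
\label{sec:scope}

The equivalence of information and causal closure is proved exactly as stated in Ref.~\cite{rosas}. On three accompanying points we adopt the reading used in the original proofs, because the literal reading is false.
\begin{itemize}
\item[a)] The third condition of Theorem~1 equates two mutual informations. The original proof subtracts them, and so takes them to be finite. If both are infinite, the condition need not imply closure (Counterexample~\ref{ce:infinite}).
\item[b)] Theorem~2 describes the computationally closed levels as a sub-lattice that maps to $\epsilon$-machines by a homomorphism. The original proofs treat the causally closed spatial levels, and check a partial order with finest and coarsest elements, together with an order-preserving map. We prove those properties. However, meets and joins need not exist, and the map need not preserve order on all computationally closed levels (Section~\ref{sec:cases}).
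\item[c)] In Theorem~3, weak lumpability must refer to the stationary chain. An arbitrary initial distribution is not enough (Counterexample~\ref{ce:weak}).
\end{itemize}

\section{Case studies}
\label{sec:cases}

Both case studies use the same microscopic process. Let $(N_t,Y_t)$ be i.i.d.\ pairs of fair bits with $\PP\{N_t=Y_t\}=2/3$, and set
\begin{equation}
X_t=(N_t,Y_{t-2},Y_{t-1},Y_t).
\label{eq:chain}
\end{equation}
This is a Markov chain with sixteen states, all of positive probability. Its future consists of $Y_{t-1}$, $Y_t$ and pairs that are independent of the past. Hence $E_t$ is equivalent to $(Y_{t-1},Y_t)$.

\subsection{Closed levels need not form a lattice}

Writing $\oplus$ for addition modulo 2, consider the spatial coarse-grainings
\begin{gather*}
A_t=N_t,\qquad B_t=N_t\oplus Y_{t-1},\qquad M_t=(N_t,Y_{t-1}),\\
C_t=(M_t,Y_t),\qquad D_t=(M_t,Y_t\oplus Y_{t-2}).
\end{gather*}
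Given $\past{X}{t}$, each of $A_{t+1}$ and $B_{t+1}$ is a fair bit. By iteration, the $\upsilon$-machines of $\bm A$ and $\bm B$ have a single state, so both levels are causally closed (Lemma~\ref{lem:tower}). The levels $\bm C$ and $\bm D$ are causally closed because the past of either determines the past of $\bm X$. By Theorem~\ref{thm:comp}, all four are also computationally closed.

The level $\bm M$ has neither property. Given its past, the second component of $M_{t+1}$ equals $N_t$ with probability $2/3$. Its causal state therefore determines $N_t$, which is not a function of $(Y_{t-1},Y_t)$. Thus $\bm M$ is not computationally closed, and by Theorem~\ref{thm:comp} it is not causally closed.

Now, $(A_t,B_t)$ is equivalent to $M_t$. Moreover, for each value of $M_t$ the pair $(Y_t,Y_t\oplus Y_{t-2})$ takes all four values, so any variable that is both a function of $C_t$ and a function of $D_t$ is a function of $M_t$. Hence $\bm M$ is the only spatial level that refines $\bm A$ and $\bm B$ and is refined by $\bm C$ and $\bm D$. It follows that $\bm A$ and $\bm B$ have no coarsest common refinement among the causally closed spatial levels, nor among the computationally closed ones. Neither family is a lattice.

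One may instead call a level coarser than another when it is a function of the other's whole past. Among all coarse-grainings, $\bm M$ is then still the coarsest common refinement of $\bm A$ and $\bm B$. So the closed levels do not form a sub-lattice for that order either.

\subsection{Computational closure does not preserve order}

Let $Z_t=(Y_{t-1},Y_t)$ and $W_t=(Y_{t-1},Y_{t-1}Y_t)$, so that $W_t$ is a function of $Z_t$. The future of either process is equivalent to $(Y_t,Y_{t+1},\dots)$, and the causal state of $\bm Z$ is equivalent to $Y_t$. The past of $\bm W$ reveals $Y_t$ if $Y_{t-1}=1$, and leaves it a fair bit otherwise. Thus $\bm W$ has three causal states, determined by $(Y_{t-1},Y_t)$. Both levels are computationally closed, yet the three-state machine of $\bm W$ cannot be obtained by merging states of the two-state machine of $\bm Z$.

\section{Discussion}
\label{sec:discussion}

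\subsection{What has been simplified}

The original route from information closure to causal closure passes through an equality of mutual informations, the minimality of $\upsilon$-machines~\cite[Prop.~1]{rosas}, and the minimality of $\epsilon$-machines. Our route uses none of these. That implication becomes immediate, and its converse needs only the tower property. Since we never sum over individual histories, the usual case in which each infinite history has probability zero needs no further argument.

For lumpability, the original proof uses the entropic characterisation of Ref.~\cite{geiger} and two chains of entropy inequalities. We compare transition probabilities directly, which also removes the assumptions of irreducibility and aperiodicity.

\subsection{Related literature and future work}

The three theorems are due to Rosas \emph{et al.}~\cite{rosas}, who credit Pfante \emph{et al.}~\cite{pfante} with the equivalence for spatial coarse-grainings of Markov chains. We know of no other proof of the general case. We retain three steps from Ref.~\cite{rosas}: the chain rule for the third condition of Theorem~\ref{thm:main}, the marginalisation in the proof of its Proposition~2, and the arguments for the first two statements of Theorem~\ref{thm:lump}.

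The tools are also known. Treating a conditional law as a state goes back to Knight~\cite{knight}, and is used for causal states by L\"ohr~\cite{lohr} and by Loomis and Crutchfield~\cite{loomis}. Lemma~\ref{lem:tower} is the elementary fact behind minimal splitting $\sigma$-algebras~\cite{mckean,vanputten}. The update rule and Markov property in Lemma~\ref{lem:update} are standard~\cite{knight,shalizi}. Closest to our argument, Rosas~\cite{symmetries} notes that information closure amounts to the almost sure equality of the two forecasts, and uses this to study symmetries. Our contribution is to observe that causal closure is the same equality, and to derive the theorems from it.

In probabilistic language, information closure says that the filtration of $\bm Z$ is immersed in that of $\bm X$~\cite{emery}. The levels $\bm A$ and $\bm B$ above are an instance of the familiar fact that two immersed filtrations need not be jointly immersed. It would be useful to characterise the processes whose closed spatial levels do form a lattice.

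\subsection{Final remarks}

Causal closure is defined by the existence of a bijection between two machines. When states are read as forecasts, it reduces to the single equation $U_t=E'_t$, which may be a convenient starting point for further work on closure.

\appendix*
\section{CLOSURE VIA PREDICTIVE LAWS}

\subsection{Scenario and basic assumptions}

Let $\bm X=\{X_t\}_{t\in\mathbb Z}$ be a stationary process with a finite or countable alphabet. A \emph{coarse-graining} is a process $Z_t=g(\past{X}{t})$ with values in a standard Borel space, such as a countable set or $\mathbb R$. It is \emph{spatial} if $Z_t=f(X_t)$. We write
\begin{gather*}
\past{Z}{t}=(\dots,Z_{t-1},Z_t),\qquad
\fut{Z}{t+1}=(Z_{t+1},Z_{t+2},\dots),\\
\blk=(Z_{t+1},\dots,Z_{t+L}).
\end{gather*}
All maps are measurable, and relations between random variables hold almost surely. Two variables are \emph{equivalent} if each is a function of the other. The regular conditional law of $V$ given $R$ is denoted by $\law(V|R)$; it is a random probability measure and a function of $R$. For a law $e$ on sequences, $e^L$ is the law of the first $L$ symbols.

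From information theory we use the definitions
\begin{align}
I(R;V)&=\EE\,\KL\big(\law(V|R)\,\|\,\law(V)\big),\label{eq:mi}\\
I(R;V|S)&=\EE\,\KL\big(\law(V|R,S)\,\|\,\law(V|S)\big),\label{eq:cmi}
\end{align}
and two textbook facts~\cite{gray}. First, $\KL(p\|q)\geq0$, with equality only if $p=q$. Second, the chain rule $I(R,S;V)=I(S;V)+I(R;V|S)$ holds in $[0,\infty]$. From probability we use the tower property in the following form.

\begin{lemma}\label{lem:tower}
Let $S$ be a function of $R$. If $\law(V|R)$ is a function of $S$, then $\law(V|S)=\law(V|R)$.
\end{lemma}

\begin{proof}
For each set $\Gamma$ in a countable generating algebra,
\[
\PP\{V\in\Gamma|S\}=\EE\big[\PP\{V\in\Gamma|R\}\,\big|\,S\big]=\PP\{V\in\Gamma|R\}.\qedhere
\]
\end{proof}

\subsection{\texorpdfstring{$\epsilon$-machines and $\upsilon$-machines}{Epsilon-machines and upsilon-machines}}

In Ref.~\cite[Defs.~1 and 2]{rosas}, two histories belong to the same causal state when they give the same conditional law to every finite block of the relevant future. A law on sequences is determined by its finite blocks. The following definition therefore only relabels those states, and none of the notions below depends on the labels.

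\begin{definition}[Causal states]\label{def:machines}
The states of the $\epsilon$-machine of $\bm X$, the $\epsilon$-machine of $\bm Z$, and the $\upsilon$-machine of $\bm Z$ are, respectively,
\begin{align*}
E_t&=\epsilon(\past{X}{t})=\law(\fut{X}{t+1}|\past{X}{t}),\\
E'_t&=\epsilon'(\past{Z}{t})=\law(\fut{Z}{t+1}|\past{Z}{t}),\\
U_t&=\upsilon(\past{X}{t})=\law(\fut{Z}{t+1}|\past{X}{t}).
\end{align*}
\end{definition}

By stationarity, the maps $\epsilon$, $\epsilon'$ and $\upsilon$ can be chosen independently of $t$.

\subsection{Information and causal closure}

\begin{definition}[{\cite[Defs.~3 and 4]{rosas}}]
A coarse-graining $\bm Z$ is \emph{causally closed} if $U_t$ and $E'_t$ are equivalent. It is \emph{informationally closed} if $I(\past{X}{t};\blk|\past{Z}{t})=0$ for every $L\geq1$.
\end{definition}

\begin{theorem}\label{thm:main}
For any coarse-graining $\bm Z$ of $\bm X$, these three conditions are equivalent:
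\begin{itemize}
\item[(i)] $\bm Z$ is causally closed;
\item[(ii)] $\bm Z$ is informationally closed;
\item[($\star$)] $U_t=E'_t$.
\end{itemize}
They imply
\begin{itemize}
\item[(iii)] $I(U_t;\blk)=I(E'_t;\blk)$ for every $L\geq1$.
\end{itemize}
Conversely, (iii) implies them if these informations are finite, as they are whenever $Z_t$ has finite entropy.
\end{theorem}

\begin{proof}
Clearly ($\star$) implies (i). If (i) holds, then $U_t$ is a function of $E'_t$, and hence of $\past{Z}{t}$. Lemma~\ref{lem:tower}, with $R=\past{X}{t}$, $S=\past{Z}{t}$ and $V=\fut{Z}{t+1}$, gives ($\star$).

Since $\past{Z}{t}$ is a function of $\past{X}{t}$, Eq.~\eqref{eq:cmi} reads
\begin{equation*}
I(\past{X}{t};\blk|\past{Z}{t})=\EE\,\KL\big((U_t)^L\,\|\,(E'_t)^L\big).
\end{equation*}
So (ii) holds exactly when $(U_t)^L=(E'_t)^L$ for all $L$, which is ($\star$).

For (iii), Lemma~\ref{lem:tower} with $S=U_t$ shows that conditioning on $U_t$ or on $\past{X}{t}$ gives the same law to $\fut{Z}{t+1}$. The same holds for $E'_t$ and $\past{Z}{t}$. By Eq.~\eqref{eq:mi} and the chain rule,
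\begin{equation*}
I(U_t;\blk)=I(E'_t;\blk)+I(\past{X}{t};\blk|\past{Z}{t}).
\end{equation*}
Thus (ii) implies (iii), and the converse follows by cancelling finite terms.
\end{proof}

The finiteness proviso cannot be removed, even for a binary microscopic process.

\begin{counter}[Infinite informations]\label{ce:infinite}
Let $\bm X$ consist of i.i.d.\ fair bits, and let $Z_t=\sum_{k\geq1}3^{-k}X_{t-k}$, which is equivalent to $\past{X}{t-1}$. Then $Z_{t+1}=(X_t+Z_t)/3$. The law $(U_t)^1$ is the point mass at $Z_{t+1}$, while $(E'_t)^1$ is uniform on $\{Z_t/3,(1+Z_t)/3\}$, so ($\star$) fails. However, each of $U_t$, $E'_t$ and $Z_{t+1}$ determines the atomless variable $Z_t$. Both sides of (iii) are therefore infinite for every $L$.
\end{counter}

\subsection{Computational closure and the order of levels}

\begin{definition}[Computational closure~\cite{rosas}]
A coarse-graining $\bm Z$ is \emph{computationally closed} if $E'_t=\phi(E_t)$ for some map $\phi$.
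\end{definition}

A map $h$ between alphabets acts on sequences symbol by symbol. Let $h_*$ send the law of a sequence to the law of its image under $h$. We order spatial coarse-grainings, up to equivalence, by calling $\bm W$ coarser than $\bm Z$ if $W_t=h(Z_t)$ for some $h$. When several levels are involved, $E^{\bm Z}_t$ and $U^{\bm Z}_t$ denote the states of the two machines of $\bm Z$.

\begin{theorem}\label{thm:comp}
If $Z_t=f(X_t)$ is causally closed, then it is computationally closed, with $E'_t=f_*(E_t)$. That is, the following diagram commutes almost surely:
\begin{equation*}
\begin{array}{ccc}
\past{X}{t} & \xrightarrow{\quad f\quad} & \past{Z}{t}\\[3pt]
{\scriptstyle\epsilon}\big\downarrow & & \big\downarrow{\scriptstyle\epsilon'}\\[3pt]
E_t & \xrightarrow{\quad f_*\quad} & E'_t
\end{array}
\end{equation*}
Moreover, the causally closed spatial coarse-grainings form a partially ordered set with finest element $\bm X$ and coarsest element the constant process. The map $\bm Z\mapsto\bm E^{\bm Z}$ sends this set into the spatial coarse-grainings of $\bm E$, preserving the order and both extremes.
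\end{theorem}

\begin{proof}
If $W_t=h(Z_t)$, the future of $\bm W$ is the image under $h$ of the future of $\bm Z$. Conditioning on $\past{X}{t}$ gives $U^{\bm W}_t=h_*(U^{\bm Z}_t)$. If both levels are causally closed, ($\star$) turns this into
\begin{equation}
E^{\bm W}_t=h_*(E^{\bm Z}_t),\label{eq:push}
\end{equation}
so order is preserved. The process $\bm X$ and the constant process satisfy ($\star$) by definition, and their causal states are $E_t$ and a constant. Applying Eq.~\eqref{eq:push} to $Z_t=f(X_t)$ gives $E'_t=f_*(E_t)$.
\end{proof}

To read this result in terms of automata, and to study lumpability, we need the dynamics of causal states.

\begin{lemma}\label{lem:update}
For any coarse-graining $\bm Z$ there are a map $\delta$ and a transition kernel $K'$ such that
\begin{equation*}
E'_{t+1}=\delta(E'_t,Z_{t+1}),\qquad
\law(E'_{t+1}|\past{Z}{t})=K'(E'_t,\cdot).
\end{equation*}
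In particular, $\bm E'$ is a Markov chain. If $\bm Z$ is causally closed, then also $\law(E'_{t+1}|\past{X}{t})=K'(E'_t,\cdot)$.
\end{lemma}

\begin{proof}
For a law $e$ on sequences, let $\delta(e,z)$ be the conditional law of the remaining symbols given that the first is $z$. On a countable alphabet this is Bayes' rule: a word $w$ has probability $e(zw)/e(z)$, with a fixed arbitrary choice when $e(z)=0$. On a standard Borel alphabet, such conditional laws exist and can be chosen jointly measurable in $(e,z)$, by the disintegration theorem for kernels~\cite[Ch.~1]{kallenberg}.

Given $\past{Z}{t}$, the pair $(Z_{t+1},\fut{Z}{t+2})$ has law $e^1(dz)\,\delta(e,z)(dw)$ with $e=E'_t$. The second factor is therefore the law of $\fut{Z}{t+2}$ given $\past{Z}{t}$ and $Z_{t+1}$, which is $E'_{t+1}$.

Let $K'(e,\cdot)$ be the law of $\delta(e,z)$ when $z$ is drawn from $e^1$. Given $\past{Z}{t}$, the state $E'_t$ is fixed and $Z_{t+1}$ has law $(E'_t)^1$, which proves the second identity. Under causal closure, ($\star$) shows that the same holds given $\past{X}{t}$. The Markov property follows from Lemma~\ref{lem:tower} with $R=\past{Z}{t}$, $S=(E'_s)_{s\leq t}$ and $V=E'_{t+1}$.
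\end{proof}

In the setting of Theorem~\ref{thm:comp}, the lemma gives
\begin{equation*}
f_*(E_{t+1})=\delta\big(f_*(E_t),f(X_{t+1})\big).
\end{equation*}
Thus the merged states form a deterministic automaton under the merged inputs, as required by the automata-theoretic form of computational closure~\cite[Def.~5]{rosas}.

\subsection{Closure and lumpability}

Lemma~\ref{lem:update} with $\bm Z=\bm X$ shows that $\bm E$ is a Markov chain whose kernel $K$ satisfies
\begin{equation}
\law(E_{t+1}|\past{X}{t})=K(E_t,\cdot).\label{eq:kernel}
\end{equation}
When $E_t$ takes countably many values, we discard those of probability zero.

\begin{definition}[Lumpability]
The stationary chain $\bm E$ is \emph{weakly lumpable} with respect to $\phi$ if $\phi(E_t)$ is a Markov chain. A chain with countably many states is \emph{strongly lumpable} with respect to $\phi$ if, under all initial distributions, its image is Markov with one and the same transition matrix $Q$.
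\end{definition}

Strong lumpability is equivalent to the existence of a matrix $Q$ satisfying the row-sum criterion~\cite[Thm.~6.3.2]{kemeny}
\begin{equation}
K\big(e,\phi^{-1}(z)\big)=Q\big(\phi(e),z\big)\quad\text{for all }e,z.
\label{eq:rowsum}
\end{equation}
Indeed, necessity follows by starting the chain at $e$. Sufficiency is Lemma~\ref{lem:tower}, with $R$ the history of the chain, $S$ its image, and $V$ the image of the next state.

\begin{theorem}\label{thm:lump}
Let $\bm E$ be the stationary chain of causal states of $\bm X$.
\begin{itemize}
\item[1.] If $\bm Z$ is computationally closed, with $E'_t=\phi(E_t)$, then $\bm E$ is weakly lumpable with respect to $\phi$.
\item[2.] If $\bm E$ is weakly lumpable with respect to $\phi$, then $Z_t=\phi(E_t)$ is computationally closed.
\end{itemize}
If $\bm E$ has countably many states, then also:
\begin{itemize}
\item[3.] If $Z_t=f(X_t)$ is informationally closed, then $\bm E$ is strongly lumpable with respect to $f_*$.
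\item[4.] If $\bm E$ is strongly lumpable with respect to $\phi$, then $Z_t=\phi(E_t)$ is informationally closed.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $\phi(E_t)=\phi(\epsilon(\past{X}{t}))$ is always a coarse-graining of $\bm X$.

1. The process $\phi(E_t)=E'_t$ is Markov by Lemma~\ref{lem:update}.

2. As $\bm Z$ is Markov, its forecast $E'_t$ is a function of $Z_t$, and hence of $E_t$.

3. By Theorems~\ref{thm:main} and~\ref{thm:comp}, $\bm Z$ is causally closed and $E'_t=f_*(E_t)$. Computing $\PP\{E'_{t+1}=e'|\past{X}{t}\}$ first by Eq.~\eqref{eq:kernel} and then by Lemma~\ref{lem:update} gives
\begin{equation*}
K\big(E_t,f_*^{-1}(e')\big)=K'\big(f_*(E_t),\{e'\}\big).
\end{equation*}
Every state has positive probability, so Eq.~\eqref{eq:rowsum} holds.

4. Equations~\eqref{eq:kernel} and~\eqref{eq:rowsum} give $\PP\{Z_{s+1}=z|\past{X}{s}\}=Q(Z_s,z)$ for all $s$. By successive conditioning, $U_t$ assigns to the word $z_1\dots z_L$ the probability
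\begin{equation*}
Q(Z_t,z_1)\,Q(z_1,z_2)\cdots Q(z_{L-1},z_L).
\end{equation*}
Hence $U_t$ is a function of $Z_t$. Lemma~\ref{lem:tower} gives ($\star$), and Theorem~\ref{thm:main} gives information closure.
\end{proof}

Definition~7 of Ref.~\cite{rosas} calls a chain weakly lumpable if its image is Markov under \emph{some} initial distribution. Statement~1 holds a fortiori under that definition, but statement~2 does not.

\begin{counter}[Non-stationary initial distributions]\label{ce:weak}
With probability $1/2$ let $\bm X$ follow Eq.~\eqref{eq:chain}, and otherwise let it equal a new symbol $\#$ at all times. There are five causal states: $\#$ and the four values of $(Y_{t-1},Y_t)$. Set $\phi(\#)=\#$ and $\phi(y,y')=yy'$. If the chain starts at $\#$, its image is constant, and hence Markov.

Now consider the stationary process $Z_t=\phi(E_t)$. Let $p_k$ be the conditional probability that $Y_t=1$ when the past of $\bm Z$ ends in a one followed by $k$ zeros. Bayes' rule gives $p_0=1$ and $p_{k+1}=(1-p_k)/(2-p_k)$, so the sequence begins $1,0,\frac12,\frac13,\frac25,\frac38$. Each such ending has positive probability, and is followed by a one with probability $p_k/2$. Thus $\bm Z$ has more than five causal states, and is not computationally closed.
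\end{counter}

\end{document}
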